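# Sketching the 2-Wasserstein distance between point sets with polylogarithmic approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to compare point sets under the Wasserstein distance is to replace a set by a short summary, or sketch. For $W_1$, very short sketches with logarithmic approximation have been known for two decades. For $W_2$, the short sketches we know of lose a factor polynomial in the number $n$ of points.

We show that for every $\delta>0$, a set of $n$ points with polynomially bounded integer coordinates has a randomized sketch of $O(n^\delta)$ bits with the following property. From the sketch and any query set, one can estimate their $W_2$ distance within a factor $(\log n)^{O(1/\delta^2)}$. The result holds in high dimension and for $W_p$ with $1\le p\le 2$, and it fails for every $p>2$. It extends to arbitrary probability measures, with size independent of the number of points, and to the Wasserstein distance under rigid motions. The sketch must be nonlinear: sum-pooling needs nearly $\sqrt n$ bits for such an approximation, even on the line.

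## 1 Introduction

Many methods for learning on point sets first map a set to a fixed-size representation and then compute with it. Chen and Wang (2023) analyze this approach for Wasserstein distances. Their network is built on a soft histogram over a net of the domain. On a bounded region of $\mathbb R^d$, a histogram with about $\varepsilon^{-d}$ entries determines $W_p$ up to additive error $\varepsilon$, whatever the number of points. They note the exponential dependence on $d$, and they ask what can be done when the distance is also minimized over rigid motions.

In high dimension, or at accuracy $\varepsilon=1/n$, this histogram is larger than the point set. We therefore ask how much information about a point set is needed to estimate its Wasserstein distance to another one.

**Definition 1.1 (Sketch).** An $s$-bit *sketch* consists of an encoder and a decoder that share a random string. The encoder maps a measure $\mu$ to $s$ bits. The decoder receives these bits and a query measure $\nu$, and returns an answer. For each fixed pair $(\mu,\nu)$, the answer must be correct with probability at least $2/3$.

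This is the one-way communication model, in which the query is not compressed.

**Contributions.** Our main result (Theorem 3.6) concerns probability measures with at most $n$ atoms in the unit ball of $\mathbb R^d$, for any $d$. Let $1\le p\le2$ and $L=\log_2(n/\varepsilon)$. For every integer $h\ge1$, we construct a sketch of $\varepsilon^{-1/h}L^{O(h^2)}$ bits whose output satisfies
$$W_p(\mu,\nu)\le \widehat W\le L^{O(h^2)}\big(W_p(\mu,\nu)+\varepsilon\big).$$
It has the following consequences.

- For $n$-point sets on a polynomial grid, $O(n^\delta)$ bits give a purely multiplicative **polylogarithmic approximation** (Corollary 3.7). To our knowledge, this is the first sketch of size $n^{1-\Omega(1)}$ for $W_2$ with subpolynomial approximation, even in the plane.
- For arbitrary measures one can take $L=O(d\log(1/\varepsilon))$. The size is then independent of $n$ and, for fixed $h$, polynomial in $d$.
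- The same guarantee holds **modulo rigid motions**, at the cost of a factor $O(d^2\log(1/\varepsilon))$ in size (Corollary 3.8).

Section 3.1 develops a general framework for finite metric spaces, and Section 3.2 applies it to point sets. Appendix A shows that neither $p>2$ nor sum-pooling admits such sketches. The proofs of the technical lemmas are in Appendix B.

**Related work.** Charikar (2002) and Indyk and Thaper (2003) embed $W_1$ into $\ell_1$ with logarithmic distortion in fixed dimension. Andoni, Do Ba, Indyk and Woodruff (2009) obtain approximation $O(1/\delta)$ for $W_1$ on $[\Delta]^2$ with about $\Delta^\delta$ bits. All of these use the fact that $W_1$ is a norm of $\mu-\nu$, which is false for $p>1$. Andoni, Naor and Neiman (2016) pointed out the lack of nontrivial sketches for $W_2$, and ruled out constant size with constant approximation in $\mathbb R^3$. See also their 2018 paper.

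The known upper bounds for $W_2$ come from embeddings and lose polynomial factors. Comparison with $W_1$ loses $\sqrt n$. Sorting embeddings achieve distortion about $n^2$ and cannot beat order $\sqrt n$ (Dym et al., 2025). Sliced and linearized transport give bi-Hölder embeddings (Mérigot, Delalande and Chazal, 2020; Letrouit and Mérigot, 2026). The sharp stability exponent for linearized transport from a uniform reference measure is $1/3$ (OpenAI, 2026).

Our proof borrows several ideas.

- Pairs of soft clusterings at consecutive radii come from $\ell_1$-oblivious routing (Rozhoň et al., 2022). Smoothing by Lipschitz partitions of unity follows Lee and Naor (2005).
- Our prices are a congestion equilibrium in the sense of Beckmann, McGuire and Winsten (1956). They resemble the length increases of Haeupler, Räcke and Ghaffari (2022).
- Trading size for approximation by using a few widely spaced levels follows Andoni et al. (2009).
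- Lemma 2.1 is a form of the sampling protocols of Braverman and Rao (2011) and Li and El Gamal (2018).

## 2 Preliminaries

**Wasserstein distances.** For measures of equal mass on a metric space, $W_p(\mu,\nu)^p=\min_\Pi\int \mathrm d(u,v)^p\,d\Pi$, where $\Pi$ ranges over couplings. A point set is identified with its uniform probability measure. We write $\langle f,\mu\rangle=\int f\,d\mu$, and $|\mu|$ for the total mass. Kernels act on functions from the left and on measures from the right. The letter $C$ denotes absolute constants.

**The Huber cost.** For $c\ge0$, put $H(t;c)=t^2/(c+|t|)$, with $0/0=0$. This function is 1-Lipschitz in $t$. It is jointly convex and 1-homogeneous, hence subadditive. Moreover,
$$(|t|-c)_+\le H(t;c)\le\min\{|t|,t^2/c\}\le 2H(t;c).$$

**Gradients.** Following Hajłasz (1996), we call $w\ge0$ a *gradient* of $\psi$ for a metric $D$ if $|\psi(u)-\psi(v)|\le D(u,v)(w(u)+w(v))$ for all $u,v$.

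**Sampling with side information.**

**Lemma 2.1.** *Let $S\ge1$. On a countable set, one shared random string determines a sample $X_P\sim P$ for each distribution $P$, and a list $\mathcal L_Q$ with $\mathbb E|\mathcal L_Q|\le e^{CS}$ for each distribution $Q$. If $\mathrm{KL}(P\|Q)\le S$, then $X_P\in\mathcal L_Q$ with probability at least $0.99$.*

*Proof.* Take independent rate-one exponential variables $Y_x$. Let $X_P$ minimize $Y_x/P(x)$, and let $\mathcal L_Q=\{x:Y_x\le e^{CS}Q(x)\}$. Then $X_P\sim P$, and the minimum is a rate-one exponential. Also $\mathbb E_P(\ln(P/Q))_+\le S+1$. Apply Markov's inequality to both quantities. ∎

## 3 Sketching distances between point sets

### 3.1 A general framework for finite metric spaces

**Set up.** Let $(V,\mathrm d)$ have $N$ points and nonzero distances in $[1,\Delta]$, where $\Delta=K^h$, $K=2^B$, and $h,B$ are positive integers. Let $q$ exceed a large absolute constant, and assume
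$$q\ge 8\ln(2N),\qquad q\ge\log_2\Delta,\qquad K\ge q^2 .$$
Let $\mu,\nu$ have equal mass, at most 1, and write $W=W_2(\mu,\nu)$. Throughout,
$$X\lesssim Y\quad\text{means}\quad X\le q^{Ch}\,Y .$$
Powers of $K$ are always shown. They will enter the size of the sketch but not its approximation factor.

**Theorem 3.1.** *For some $\alpha=q^{O(h^2)}$ there is a sketch of $K^{O(1)}q^{O(h^2)}$ bits that accepts if $W\le1/\alpha$ and rejects if $W\ge\alpha$, in each case with probability at least $0.9$.*

The proof has three steps. First, the encoder builds test functions, depending on $\mu$, whose integrals against $\mu-\nu$ determine $W$ up to a factor $q^{O(h)}$. Second, a branching process replaces these tests by a random combination of fixed functions. Third, the law of this process changes slowly with $\mu$, so a decoder holding a nearby $\nu$ can identify the outcome from a short hash.

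**Frames.** Put $r_i=2^i$ and $I=2hB+\lceil\log_2q\rceil+5$. Let $D$ be a metric on $V$ with nonzero distances in $[1,5\Delta^2]$. For $0\le i<I$, define
$$\ell_i(u,s)=q\Big(1-\frac{D(u,s)}{r_i}\Big)_+,\qquad Z_i(u)=\sum_se^{\ell_i(u,s)},$$
$$E_i=\frac{e^{\ell_i}}{Z_i},\qquad a_i=\frac{(e^{\ell_i/2}-e^{q/4})_+^2}{Z_i},\qquad P_i(u,s)\propto\big(e^{\ell_i(u,s)}-e^{7q/8}\big)_+ ,$$
where $P_i$ is normalized to be stochastic. Let $O_i=P_{i_1}\cdots P_{i_J}$, where $i_1<\dots<i_J=i$ are the integers in $[0,i]$ congruent to $i$ modulo $B$. Note that $J=O(h)$. Let $E_I,a_I,O_I$ have all entries equal to $1/N$.

For $\tau=(i,s,s')$ with $0\le i<I$ and $s,s'\in V$, put
$$\phi_\tau(v)=r_iO_i(v,s)O_{i+1}(v,s'),\qquad e_\tau(v)=a_i(v,s)a_{i+1}(v,s').$$
We call this family the *frame* of $D$. A dot denotes a derivative with respect to a real parameter $x$.

**Lemma 3.2.**

*(a) Every $\psi:V\to\mathbb R$ satisfies $\psi-\operatorname{mean}\psi=\sum_\tau r_i^{-1}(\psi(s)-\psi(s'))\phi_\tau$. Also $\sum_\tau e_\tau\le I$, and $e_\tau\not\equiv0$ implies $D(s,s')\le2r_i$.*

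*(b) We have $\phi_\tau\lesssim r_ie_\tau$, and $\phi_\tau$ has a gradient $\lesssim e_\tau$. If $D(u,v)\le r_i/q$, then $|\phi_\tau(u)-\phi_\tau(v)|\lesssim D(u,v)e_\tau(u)$.*

*(c) Suppose $D$ is Lipschitz in $x$, and $\pi$ is a measure with $\pi E_i\le q^C\pi$ for all $i$. For almost every $x$ there are functions $U_\tau\ge0$ such that $\dot\phi_\tau$ has a gradient $\lesssim KU_\tau$ and*
$$\sum_v\pi(v)\sum_\tau\frac{U_\tau(v)^2+\dot e_\tau(v)^2}{e_\tau(v)}\lesssim\sum_{i,u,s}\pi(u)E_i(u,s)\dot\ell_i(u,s)^2 .$$

**Level zero.** Let $\mu^+$ be $\mu$ with mass $1/(N\Delta^2)$ added at every point. *Level $0$* is the frame of $\mathrm d$, and its kernels carry a superscript $0$. For an index $\sigma=(i,s,s')$ of level $0$, define a *test* $f_\sigma$, a *capacity* $c_\sigma$ and a difference operator by
$$f_\sigma=r_i\phi_\sigma,\qquad c_\sigma=z_\sigma^2=r_i^2\langle e_\sigma,\mu^+\rangle,\qquad\nabla_\sigma\psi=\frac{\psi(s)-\psi(s')}{r_i^2}.$$
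These tests do not depend on $\mu$. Put $\zeta_{i,s}=\sum_{s'}z_{(i,s,s')}^2>0$.

**Prices.** A *price vector* $G$ has entries $G_{j,s}\in[0,1]$, for $0\le j\le hB$ and $s\in V$. It defines a function
$$g_G=\sum_jr_jP_j^0G_j\le2\Delta .$$
Let $D_G$ be the shortest-path metric for the edge lengths
$$\mathrm d(u,v)\big(\mathrm d(u,v)+g_G(u)+g_G(v)\big).$$
For $\sigma=(i,s,s')$ of level $0$, define
$$\omega_\sigma(G)=\min\Big\{1,\ r_i^{-1}\sum_{j:\ r_j\ge qr_i}r_j(P_j^0G_j)(s)\Big\}^2 .$$
This weight will discard the part of $\mu-\nu$ at scales finer than $g_G$.

Let $m=C_1hB\le q^2$, where $C_1$ is a large absolute constant fixed in Appendix B.3. Given price vectors $G^1,\dots,G^m$, *level $k$* is the frame of $D_k=D_{G^k}$. Put $\omega^k=\omega(G^k)$ and $\omega^0\equiv1$, and define
$$\beta_k(v)=\sum_{\sigma=(i,s,s')}z_\sigma^2\,\omega_\sigma^k\,(\mathbf 1_{s=v}+\mathbf 1_{s'=v}).$$
Given also measures $\pi_k$, an index $\tau=(i,s,s')$ of level $k\ge1$ has
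$$c_\tau=\langle e_\tau,\pi_k\rangle,\qquad \nabla_\tau\psi=\frac{\psi(s)-\psi(s')}{r_i}.$$

**Lemma 3.3.** *One can associate with each $\mu$ price vectors $1\ge G^1\ge\dots\ge G^m\ge0$ and positive measures $\pi_0=\beta_0,\pi_1,\dots,\pi_m$ with the following properties, for $1\le k\le m$.*

*(a) We have $\pi_{k-1}\le16\pi_k$, $\ \beta_k\le q^C\pi_k$, $\ \pi_kE_i^k\le q^C\pi_k$ and $|\pi_k|\le8^{-k}|\pi_0|$.*

*(b) Let $\Gamma$ be a price vector, let $\chi$ be 1-Lipschitz for $D_\Gamma$, and let $\theta\ge1$. If $|y_\tau|\le c_\tau$ for all $\tau$ of level $k$, then*
$$\Big|\sum_\tau y_\tau\nabla_\tau\chi\Big|\lesssim\theta\|y\|_1+\theta^{-1}\sum\zeta\,\Gamma^2 .$$

*(c) Along the path $\mu_x=(1-x)\mu+x\nu$, the prices and measures are Lipschitz in $x$, and $\int_0^1\|\dot z\|_2\,dx\lesssim W$. Almost everywhere,*
$$\sum_v\frac{\dot\pi_k(v)^2}{\pi_k(v)}+\sum_{i,u,s}\pi_k(u)E_i^k(u,s)\dot\ell_i^k(u,s)^2+\sum_\sigma z_\sigma^2\Big(\tfrac{d}{dx}\sqrt{\omega_\sigma^k}\Big)^2\lesssim\|\dot z\|_2^2 .$$

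**Tests.** For $\tau$ of level $k\ge1$, define
$$f_\tau=\sum_{\sigma\text{ of level }0}(1-\omega_\sigma^k)(\nabla_\sigma\phi_\tau)f_\sigma .$$
At every level, put $t_\tau=\langle f_\tau,\mu-\nu\rangle$ and $H_k=\sum_{\tau\text{ of level }k}H(t_\tau;c_\tau)$. Tests and capacities are always those associated with $\mu$.

**Lemma 3.4.** *We have $\sum_{k=0}^mH_k\lesssim W^2$. If $W\ge1$, then also $W^2\lesssim\sum_{k=0}^mH_k$.*

Next we express each test through tests that lie at least $B$ levels lower, or at level $0$. Let $\tau$ have level $k\ge1$, and put $k'=\max\{k-B,0\}$. For $\sigma=(i,s,s')$, write $e_\tau[\sigma]=e_\tau(s)+e_\tau(s')$. Define
$$(A_{\sigma\tau},\bar A_{\sigma\tau})=\begin{cases}\big(\nabla_\sigma\phi_\tau,\ e_\tau[\sigma]\big)&\text{if $\sigma$ has level }k'\ge1,\\[2pt] \big((\omega_\sigma^{k'}-\omega_\sigma^k)\nabla_\sigma\phi_\tau,\ \omega_\sigma^{k'}e_\tau[\sigma]\big)&\text{if $\sigma$ has level }0,\end{cases}$$
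and let both be zero for all other $\sigma$.

**Lemma 3.5.** *We have $f_\tau=\sum_\sigma A_{\sigma\tau}f_\sigma$ and $\sum_\tau\bar A_{\sigma\tau}\lesssim1$. There is $\Lambda\lesssim1$ such that $|A_{\sigma\tau}|\le\frac12\Lambda\bar A_{\sigma\tau}$ whenever $c_\sigma>0$. Along $\mu_x$, almost everywhere,*
$$\sum_\sigma\frac{\dot c_\sigma^2}{c_\sigma}+\sum_{\sigma,\tau}c_\sigma\frac{\dot A_{\sigma\tau}^2+\dot{\bar A}_{\sigma\tau}^2}{\bar A_{\sigma\tau}}\lesssim K^6\|\dot z\|_2^2,$$
*where terms with a zero denominator are omitted.*

**Proof of Theorem 3.1.**

*The random forest.* Let $\mathcal B=\{2^j:|j|\le q^3\}$. For $b\in\mathcal B$, put
$$\kappa(b,c)=\cos^2\big(\tfrac\pi2\log_2(b/c)\big)\quad\text{if } c/2\le b\le2c,$$
and $\kappa(b,c)=0$ otherwise.

A nonzero test has capacity at least $e^{-Cq^2}$. Indeed, $\pi_k\ge16^{-m}\mu^+/64$, and $e_\tau(v)\ge(4Ne^q)^{-2}$ wherever $\phi_\tau(v)\ne0$. All $c_\tau$ and $|t_\tau|$ are at most $\Delta^C$. Hence $\sum_b\kappa(b,c_\sigma)=1$ whenever $f_\sigma\ne0$.

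We generate a forest $\mathfrak F$ whose vertices have types $(\tau,b)$, with all counts independent and Poisson.

- For each $\tau$ of any level and each $b\in\mathcal B$, the number of roots of type $(\tau,b)$ has mean $b\,e^{-c_\tau/b}$.
- A vertex of type $(\tau,b)$ and positive level has children of type $(\sigma,b')$ and sign $\pm$, in a number with mean
$$\lambda=\frac{b'}b\,\kappa(b',c_\sigma)\,\frac{\Lambda\bar A_{\sigma\tau}\pm A_{\sigma\tau}}2. \tag{1}$$

Give a level-0 vertex of type $(\sigma,b)$ the function $f_\sigma/b$. Give every other vertex the signed sum of the functions of its children. These functions can be computed from $\mathfrak F$ alone, without knowing $\mu$. For a vertex $u$, let $v_u$ be the integral of its function against $\mu-\nu$.

Put $\operatorname{dep}(k)=\lceil k/B\rceil=O(h)$. Use (1), $\sum_\tau\bar A_{\sigma\tau}\lesssim1$ and $|\mathcal B|\lesssim1$, and induct on depth. This gives $\Theta$ with $2\le\Theta\lesssim1$ and the following property. In the trees with roots of level $k$, the expected number of non-root vertices of a type $(\sigma,b')$ of level $l$ is at most
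$$\Theta^{\operatorname{dep}(k)-\operatorname{dep}(l)}\,b'\kappa(b',c_\sigma). \tag{2}$$

*The forest measures $W$.* For a vertex $u$ of type $(\tau,b)$ and positive level, put
$$\xi_u=\sum_{\text{children }(\sigma,b')}\pm\,\frac{t_\sigma}{b'}-\frac{t_\tau}b .$$
By (1) and Lemma 3.5, this is a centered Poisson sum. For a root, the error $v_{\rm root}-t_\tau/b$ is a signed sum of the $\xi_u$ over its tree.

Split each $\xi_u$ into two centered sums, according to whether $|t_\sigma|\le b'$. The parts with $|t_\sigma|\le b'$ are orthogonal martingale differences, and we bound them in $L^2$. We bound the other parts in $L^1$. Since $\min\{1,(y+y')^2\}\le2y^2+2|y'|$, estimate (2) gives
$$\mathbb E\sum_{\text{roots of level }k}\min\{1,(v_u-t_\tau/b)^2\}\le C\sum_l\Theta^{\operatorname{dep}(k)-\operatorname{dep}(l)}H_l. \tag{3}$$
Here $l$ runs over the lower levels $k-B,k-2B,\dots,0$, which have distinct depths. The sum is empty if $k=0$.

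For each $\tau$, we also have
$$C^{-1}H(t_\tau;c_\tau)\le\sum_bb\,e^{-c_\tau/b}\min\{1,t_\tau^2/b^2\}\le2|\mathcal B|\,H(t_\tau;c_\tau). \tag{4}$$
For the lower bound, take $b$ between $c_\tau+|t_\tau|$ and twice that number.

Let $X=\sum_{\rm roots}\min\{1,v_u^2\}$. By (3), (4) and Lemma 3.4,
$$\mathbb EX\le q^{Ch^2}W^2.$$
For the converse, choose $k$ maximizing $H_k/(C_2\Theta)^{\operatorname{dep}(k)}$, where $C_2$ is a large constant. The right side of (3) is then at most a small constant times $H_k$. The function $\min\{1,|\cdot|\}$ is subadditive, so (4) gives $\mathbb EX\ge H_k/C$. By Lemma 3.4,
$$\mathbb EX\ge q^{-Ch^2}W^2\qquad\text{if }W\ge1.$$
Finally, $X$ is a Poisson sum of terms in $[0,1]$, so $\operatorname{Var}X\le\mathbb EX$.

Take $\alpha=q^{Ch^2}$ with $C$ large. With probability at least $0.999$, we then have $\sum_{\rm roots}v_u^2\le10^{-3}$ if $W\le1/\alpha$, and $\sum_{\rm roots}v_u^2\ge10^6$ if $W\ge\alpha$. Let $F_{\mathfrak F}$ be the sum of the root functions, multiplied by shared independent standard Gaussians. With probability at least $0.99$,
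$$|\langle F_{\mathfrak F},\mu-\nu\rangle|\le1\ \text{ if }W\le1/\alpha,\qquad|\langle F_{\mathfrak F},\mu-\nu\rangle|\ge2\ \text{ if }W\ge\alpha. \tag{5}$$

*The forest is cheap to describe.* Let $P$ be the law of $\mathfrak F$. Let $Q$ be the law of the forest built from $\nu$, after adding a number $\lambda_0>0$ to every Poisson mean in its definition. We have
$$\mathrm{KL}\big(\mathrm{Poi}(\lambda)\,\|\,\mathrm{Poi}(\lambda'+\lambda_0)\big)\le C\big(1+\ln_+(\lambda/\lambda_0)\big)\big((\sqrt\lambda-\sqrt{\lambda'})^2+\lambda_0\big).$$
The number of types, the Poisson means and the expected size of $\mathfrak F$ are all at most $e^{q^C}$. We can therefore choose $\lambda_0$ with $\ln(1/\lambda_0)\lesssim1$ so that the terms containing the summand $\lambda_0$ contribute at most 1 in total.

By (2), the forest has at most $q^{Ch^2}b$ vertices of type $(\tau,b)$ in expectation. The chain rule for relative entropy now gives
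$$\mathrm{KL}(P\|Q)\le1+q^{Ch^2}\|\Psi(0)-\Psi(1)\|_2^2 .$$
Here $\Psi(x)$ lists, for the measure $\mu_x$, the square roots of the root means and of the numbers $b\lambda$ from (1).

The squared derivative of a root coordinate is at most $\dot c_\tau^2/c_\tau$. Since $\Lambda\bar A\pm A$ is comparable to $\Lambda\bar A$, the squared derivative of a child coordinate is
$$\lesssim\bar A_{\sigma\tau}\frac{\dot c_\sigma^2}{c_\sigma}+c_\sigma\frac{\dot A_{\sigma\tau}^2+\dot{\bar A}_{\sigma\tau}^2}{\bar A_{\sigma\tau}} .$$
These bounds are needed only where the coordinate is positive, because each coordinate is continuous. Lemma 3.5 gives $\|\dot\Psi\|_2\lesssim K^3\|\dot z\|_2$. Integrating with Lemma 3.3(c), we obtain
$$\mathrm{KL}(P\|Q)\le S:=K^6q^{Ch^2}\qquad\text{whenever }W\le1 .$$

*The sketch.* The encoder samples $\mathfrak F$ by Lemma 2.1. It sends a shared random hash, of $O(S)$ bits, of the pair $(\mathfrak F,\lfloor\langle F_{\mathfrak F},\mu\rangle\rfloor)$. The decoder accepts if this matches the hash of some pair $(\mathfrak F',j)$ with $\mathfrak F'\in\mathcal L_Q$ and $|j-\lfloor\langle F_{\mathfrak F'},\nu\rangle\rfloor|\le1$.

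If $W\le1/\alpha$, then by Lemma 2.1 and (5) the encoder's pair is a candidate with probability at least $0.98$. If $W\ge\alpha$, then by (5) it is not a candidate with probability at least $0.99$. The expected number of candidates is at most $3e^{CS}$, so a false match has probability at most $0.01$. ∎

### 3.2 Sketches for point sets

**Theorem 3.6.** *Let $1\le p\le2$, $0<\varepsilon<1/2$, $n\ge2$ and $L=\log_2(n/\varepsilon)$, and let $h\ge1$ be an integer. For probability measures with at most $n$ atoms in the unit ball of $\mathbb R^d$, there is a sketch of $\varepsilon^{-1/h}L^{O(h^2)}$ bits whose output satisfies*
$$W_p(\mu,\nu)\le\widehat W\le L^{O(h^2)}\big(W_p(\mu,\nu)+\varepsilon\big).$$
*The implied constants are absolute. For arbitrary probability measures on the ball, the same holds with $L=(d+1)\log_2(3/\varepsilon)$.*

*Proof.* We may assume $h\le L$. Apply a shared Gaussian projection to dimension $O(\log n)$. With probability $0.99$, it preserves within a factor 2 all distances among the origin and the atoms of both measures (Johnson and Lindenstrauss, 1984).

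Round to a maximal $\varepsilon$-separated subset $V$ of the ball of radius 2. Then $\ln|V|=O(L^2)$, and the new distance $W'$ satisfies
$$W_p/2-2\varepsilon\le W'\le2W_p+2\varepsilon .$$
Because $p\le2$, the function $\mathrm d(u,v)=(\|u-v\|/\varepsilon)^{p/2}$ is a metric on $V$. Its nonzero values lie in $[1,4/\varepsilon]$. Take $q=CL^3$, and let $K$ be the least power of two that is at least $\max\{q^2,(4/\varepsilon)^{1/h}\}$. The assumptions of Section 3.1 then hold.

Given $\theta\ge\varepsilon$, multiply all masses by $(\varepsilon/\theta)^p$, so that $W^2=(W'/\theta)^p$. The sketch of Theorem 3.1 accepts if $W'\le\theta/\alpha^2$ and rejects if $W'\ge\theta\alpha^2$. Use it for $\theta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, until $\theta\ge4\alpha^2$. Repeat and take majorities, so that all answers are correct with probability $0.9$.

The least accepted threshold $\hat\theta$ satisfies $W'/\alpha^2\le\hat\theta\le\max\{\varepsilon,2\alpha^2W'\}$. Output $\widehat W=2\alpha^2\hat\theta+4\varepsilon$. The size is $\varepsilon^{-C/h}L^{O(h^2)}$, and replacing $h$ by a constant multiple gives the stated bound.

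For arbitrary measures, first round to an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points, and add $2\varepsilon$ to the output. ∎

**Corollary 3.7.** *Fix $1\le p\le2$ and $0<\delta<1$. Sets of $n$ points whose dimension and integer coordinates are bounded by a fixed polynomial in $n$ have sketches of $O(n^\delta)$ bits that approximate $W_p$ within a factor $(\log n)^{O(1/\delta^2)}$.*

*Proof.* After scaling into the unit ball, all nonzero distances are at least $n^{-O(1)}$. Take $\varepsilon$ to be a sufficiently small inverse power of $n$, and $h=O(1/\delta)$. Report zero if $\widehat W$ is below the least possible nonzero distance. ∎

Letting $h$ grow arbitrarily slowly gives size $n^{o(1)}$ with approximation $(\log n)^{O(h^2)}$.

**Corollary 3.8.** *Theorem 3.6 also holds for $\min_TW_p(\mu,T_\#\nu)$, where $T$ ranges over the rigid motions of $\mathbb R^d$. The size increases by a factor $O(d^2\log(1/\varepsilon))$.*

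*Proof.* The distance $W_p$ is at least the distance between the means, so an optimal motion translates by at most 4. Such motions have an $\varepsilon$-net, in the uniform metric on the unit ball, of size $(C/\varepsilon)^{d^2+d}$. Rescale by a constant and send $O(d^2\log(1/\varepsilon))$ independent sketches of $\mu$. By a union bound, with probability $2/3$ the median estimate is correct for $T_\#\nu$ simultaneously for all $T$ in the net. Return the least of these estimates. ∎

## 4 Concluding Remarks

For $1\le p\le 2$, an arbitrarily small power of $n$ bits determines the distance $W_p$ from a point set to a query up to a polylogarithmic factor. In fixed dimension, the same is true modulo rigid motions.

The result concerns the amount of information in a summary. The decoder sees the full query, so the sketch is not a symmetric architecture of the kind studied by Chen and Wang. We make no claim about running time or trainability, and we do not prove that the tradeoff in $h$ is optimal. We have also not treated the Gromov–Wasserstein distance.

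## A Comparison with other exponents and with sum-pooling

Both statements below are simple reductions from known communication bounds.

**Exponents above two.** For $a,a'\in\{0,\dots,M\}^n$, distinguishing $\|a-a'\|_\infty\le1$ from $\|a-a'\|_\infty\ge M$ needs $\Omega(n/M^2)$ bits of communication (Bar-Yossef et al., 2004). The sets $\{3Mi+a_i\}_{i\le n}$ on the line have $W_p=n^{-1/p}\|a-a'\|_p$. Taking $M=\lceil2\alpha n^{1/p}\rceil$ shows that approximation $\alpha$ needs $\Omega(n^{1-2/p}/\alpha^2)$ bits. Hence Corollary 3.7 fails for every $p>2$.

**Sum-pooling.** Suppose the sketch of a set $X$ is $\sum_{x\in X}\mathsf h(x)$, where $\mathsf h$ is a shared random map into an abelian group with at most $2^s$ elements. We claim that approximating $W_2$ within a factor $\alpha$ on $n$-point subsets of the line needs $s=\Omega(\sqrt n/\alpha)$.

Alice holds $a\in\{0,1\}^M$ and sends the sketch of $\{j+a_j/2\}_{j\le M}$. Bob holds an index $i$. For every $j\ne i$, he adds to the sketch $k$ points that divide $[j,j+1/2]$ into equal parts. His query consists of $\{1,\dots,M\}$ together with the same added points.

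The optimal sum of squared displacements is at most $M/(4k)$ if $a_i=0$, and at least $1/4$ if $a_i=1$. With $k=\lceil2\alpha^2M\rceil$, Bob therefore learns $a_i$. This needs $\Omega(M)$ bits (Kremer, Nisan and Ron, 1999), while the sets have $O(\alpha^2M^2)$ points.

## B Extra proofs

### B.1 Proof of Lemma 3.2

*Single kernels.* Since $Z_i\ge e^q\ge2Ne^{7q/8}$, the normalizing constant of $P_i$ is at least $Z_i/2$. The following facts are then immediate.

- We have $P_i\le2E_i$ and $a_i\le E_i$.
- The kernel $P_i$ vanishes where $D\ge r_i/8$, and $a_i$ vanishes where $D\ge r_i/2$.
- We have $a_i\ge E_i/4$ where $D\le r_i/3$. Hence $\sum_sa_i(u,s)\ge1/8$.
- We have $P_0=\mathrm{Id}$. Also $a_I\le Ca_{I-1}$, because $r_{I-1}\ge16q\Delta^2$.

Part (a) follows by telescoping $O_i\psi-O_{i+1}\psi$.

Put $\varrho_i(u,s)=|\dot\ell_i(u,s)|+\sum_{s'}E_i(u,s')|\dot\ell_i(u,s')|$. Differentiation gives
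$$|\dot E_i|+|\dot P_i|\le CE_i\varrho_i,\qquad\big|\tfrac d{dx}\sqrt{a_i}\big|\le C\sqrt{E_i}\,\varrho_i . \tag{6}$$
Let $\tilde E_i=E_i\mathbf 1_{D\le r_i/4}$ and $\rho=qD(u,v)/r_i$. We have $E_i(u,s)\le e^{2\rho}E_i(v,s)$, and
$$|P_i(u,s)-P_i(v,s)|\le C\rho\big(\tilde E_i(u,s)+\tilde E_i(v,s)\big),\qquad\sum_s\Big(\sqrt{a_i(u,s)}-\sqrt{a_i(v,s)}\Big)^2\le C\rho^2. \tag{7}$$
For $\rho\le1$, interpolate between $\ell_i(u,\cdot)$ and $\ell_i(v,\cdot)$ and use (6). For $\rho>1$, the bounds are trivial.

We obtain two rules.

1. The function $P_i\psi$ has gradient $Cq\,r_i^{-1}\tilde E_i|\psi|$.
2. If $\psi$ has gradient $w$, then $P_i\psi$ has gradient $Cq(w+\tilde E_iw)$.

The first is (7). For the second, when $\rho\le1$, subtract the constant $\psi(u)$ and use (7). When $\rho>1$, use $|P_i\psi-\psi|\le r_i(w+2\tilde E_iw)$.

*Composite kernels.* The kernels $\tilde E_{i_1},\dots,\tilde E_{i_{J-1}}$ together move a point by at most $r_i/K\le r_i/q^2$. Over this distance, $E_i(\cdot,s)$ changes by at most a constant factor. Thus $O_i(\cdot,s)$ vanishes outside radius $r_i/7$ and is at most $Ca_i(\cdot,s)$. By the two rules, $r_iO_i(\cdot,s)$ has a gradient $\lesssim a_i(\cdot,s)$. The same holds for each product $P_{i_j}\cdots P_{i_J}$.

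Next, write
$$r_i\dot O_i(\cdot,s)=\sum_{j=1}^JP_{i_1}\cdots P_{i_{j-1}}w_j,\qquad w_j=r_i\dot P_{i_j}P_{i_{j+1}}\cdots P_{i_J}\mathbf 1_s .$$
The rows of $\dot P_{i_j}$ sum to zero and are supported within distance $r_{i_j}/8$. So for $j<J$,
$$\frac{|w_j(u)|}{r_{i_j}}\lesssim E_i(u,s)\sum_{s'}|\dot P_{i_j}(u,s')|,$$
while $|w_J(u)|/r_i=|\dot P_i(u,s)|$. In both cases, (6) gives
$$\sum_s\frac{(w_j(u)/r_{i_j})^2}{E_i(u,s)}\lesssim\sum_{s'}E_{i_j}(u,s')\dot\ell_{i_j}(u,s')^2 .$$

Define
$$U_{i,s}=\sum_j(\mathrm{Id}+\tilde E_{i_1})\cdots(\mathrm{Id}+\tilde E_{i_{j-1}})\frac{|w_j|}{r_{i_j}} ,$$
and let $U_{I,s}=0$. Then $|\dot O_i(\cdot,s)|\lesssim U_{i,s}$. Moreover, $r_i\dot O_i(\cdot,s)$ has a gradient $\lesssim KU_{i,s}$. For $j>1$, this follows by applying rule 1 to $P_{i_{j-1}}w_j$ and then rule 2. For $j=1$, use $r_{i_1}\le K$ and the fact that distinct points are at distance at least 1.

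The function $U_{i,s}$ is supported within distance $r_i/3$ of $s$. Apply Cauchy–Schwarz, the near constancy of $E_i(\cdot,s)$, and at most $J$ times the inequality $\pi E_j\le q^C\pi$. This bounds $\sum_v\pi(v)\sum_sU_{i,s}(v)^2/a_i(v,s)$ by the right side of (c).

*Products.* If $D(u,v)>r_i/q$, the gradient inequalities for $\phi_\tau$ and $\dot\phi_\tau$ follow from the pointwise bounds. Otherwise, suppose the function is nonzero at $u$ or at $v$. Then $a_i(\cdot,s)$ has comparable values at $u$ and $v$, and so does $a_{i+1}(\cdot,s')$. The product rule gives (b), and it gives (c) with
$$U_\tau=U_{i,s}\,a_{i+1}(\cdot,s')+a_i(\cdot,s)\,U_{i+1,s'} .$$
The terms $\dot e_\tau^2/e_\tau$ are bounded by (6). ∎

### B.2 Proof of Lemma 3.3

*Two estimates at level zero.* Suppose $r_j\ge qr_i$. The support bounds and the near constancy of $E_j^0$ at scale $r_i$ give $a_i^0P_j^0\le Ca_j^0$. Also, $\zeta_{j,s}$ is comparable to $r_j^2(\mu^+a_j^0)(s)$. By Cauchy–Schwarz,
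$$\sum_\sigma z_\sigma^2\Big(\sqrt{\omega_\sigma(G)}-\sqrt{\omega_\sigma(G')}\Big)^2\le q^C\sum\zeta\,(G-G')^2 . \tag{8}$$
Taking $G'=0$ gives $|\beta_k|\le q^C\sum\zeta\,(G^k)^2$.

Minkowski's inequality for an optimal coupling, together with (7), gives $\|z(\mu)-z(\nu)\|_2\lesssim W$. Since $z_\sigma^2$ is affine in $x$,
$$|\dot z_\sigma|\le\frac{|z_\sigma(\mu)-z_\sigma(\nu)|}{\sqrt{\min\{x,1-x\}}} .$$
Hence $\int_0^1\|\dot z\|_2\,dx\lesssim W$. Each $z_\sigma$ is either identically zero or positive and smooth on $[0,1]$.

*Prices for given measures.* For positive $\pi_1,\dots,\pi_m$, minimize
$$\mathcal J=\sum_{k=1}^m\sum_{i<I}\sum_u\pi_k(u)\big(\ln Z_i^k(u)\big)^2+\sum_{k=1}^m\sum\zeta\,(G^k)^2$$
over $1\ge G^1\ge\dots\ge G^m\ge0$. Each distance $D_G(u,s)$ is concave in $G$, so $\ell_i^k$ is convex in $G^k$.

Treat the $\ell_i^k(u,s)$ as additional variables, bounded below by these convex functions. The feasible set is convex and does not depend on $\pi$ or $\zeta$. The objective is increasing in $\ell$, so the new constraints are tight at the minimum, where $q\le\ln Z\le2q$.

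The function $(\ln\sum_se^{\ell_s})^2$ has gradient $2(\ln Z)E$. Its Hessian is
$$2EE^{\top}+2\ln Z\,\big(\operatorname{diag}E-EE^\top\big)\succeq2\operatorname{diag}E .$$
Thus the minimizer is unique, and it is continuous in $(\pi,\zeta)$.

Change the parameters by a small amount $(\delta\pi,\delta\zeta)$, and let $(\delta\ell,\delta G)$ be the change in the minimizer. Put $\mathcal N^2=\sum\pi E(\delta\ell)^2+\sum\zeta(\delta G)^2$. Adding the first-order optimality inequalities at the two minimizers gives
$$\mathcal N^2\le C\Big(q\sum|\delta\pi|\,E\,|\delta\ell|+\sum|\delta\zeta|\,|\delta G|\Big).$$
By Cauchy–Schwarz, for all sufficiently small changes,
$$\mathcal N\le q^C\big(\|\delta\sqrt\pi\|_2+\|\delta z\|_2\big). \tag{9}$$

*Choosing the measures.* Let $\hat E^k$ be the average of $E_0^k,\dots,E_I^k$. Consider the equations
$$\pi_k=\eta\beta_k+\tfrac1{16}\pi_{k-1}+\eta\,\pi_k\hat E^k\qquad(1\le k\le m), \tag{10}$$
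where $\beta_k$ and $\hat E^k$ come from the minimizer for $\pi$.

View the right side as a map of the vector $\sqrt\pi$. By (6), (8) and (9), the vectors $\sqrt{\beta_k}$ and $\sqrt{\pi_k\hat E^k}$ are $q^C$-Lipschitz in $\sqrt\pi$. The map is therefore Lipschitz with constant $\frac14+\sqrt\eta\,q^C$, which is at most $\frac12$ for $\eta=q^{-C'}$ with $C'$ large. It preserves the closed set $\{\pi_k\ge16^{-k}\pi_0\}$, so it has a unique fixed point there.

Along $\mu_x$, the same estimates show that the map changes at rate at most $q^C\|\dot z\|_2$. The fixed point moves at most twice as fast. Together with (8) and (9), this proves (c).

The first three claims of (a) follow from (10). For the fourth, compare the minimizer with the feasible point obtained by setting $G^l=0$ for all $l\ge k$. Since $\ln Z\le2q$, this gives
$$\sum_{l\ge k}\sum\zeta\,(G^l)^2\le q^C\sum_{l\ge k}|\pi_l| .$$
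Now sum the masses in (10) over $l\ge k$. For $C'$ large, we obtain $\sum_{l\ge k}|\pi_l|\le|\pi_{k-1}|/8$.

*Proof of (b).* Put $\Gamma'=(\Gamma-\theta G^k)_+$, which vanishes wherever $G^k=1$. Let $\partial(u,s)$ be the right derivative of $D_{G^k+x\Gamma'}(u,s)$ at $x=0$. Evaluating along a shortest path that attains this derivative gives
$$D_\Gamma\le\theta D_k+\partial .$$

For small $x>0$, replace $G^l$ by $\max\{G^l,G^k+x\Gamma'\}$ for every $l\le k$. This is feasible. It does not increase any $Z_i^l$, and it increases the second sum in $\mathcal J$ by at most $2mx\sum\zeta G^k\Gamma'+O(x^2)$. Optimality, together with $a_I\le Ca_{I-1}$, therefore gives
$$\sum_{i\le I}\sum_{u,s}\pi_k(u)a_i^k(u,s)\frac{\partial(u,s)}{r_i}\lesssim\sum\zeta\,G^k\Gamma'\le\theta^{-1}\sum\zeta\,\Gamma^2 . \tag{11}$$

If $\tau=(i,s,s')$ and $e_\tau(u)>0$, then
$$|\nabla_\tau\chi|\le C\theta+\frac{\partial(u,s)+\partial(u,s')}{r_i}.$$
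Average this over $u$ with weights $\pi_k(u)e_\tau(u)/c_\tau$, multiply by $|y_\tau|\le c_\tau$, and sum over $\tau$. Then (11) gives (b). ∎

### B.3 Proof of Lemma 3.4

Write $g=g_{G^k}$. By rule 1 of Appendix B.1, $g$ is $q^C$-Lipschitz for $\mathrm d$. For $\sigma=(i,s,s')$ of level 0,
$$g(s)\ge3qr_i\ \Longrightarrow\ \omega_\sigma^k=1 . \tag{12}$$
Let $\tau$ have level $k$, and let $c_\sigma>0$. We claim that
$$|\nabla_\sigma\phi_\tau|\lesssim e_\tau[\sigma] \tag{13}$$
in each of the following cases:

- $\sigma$ has a level $l$ with $1\le l\le k$;
- $\sigma$ has level 0 and $g(s)\lesssim r_i$, which by (12) includes the case $\omega_\sigma^k<1$.

In the first case, $D_k(s,s')\le D_l(s,s')\le2r_i$. In the second, $D_k(s,s')\lesssim r_i^2$. So Lemma 3.2(b) gives the claim.

By Lemma 3.3(a), for every function $w\ge0$ and every $l\ge1$,
$$\sum_{\sigma\text{ of level }l}c_\sigma\big(w(s)+w(s')\big)\lesssim\langle w,\pi_l\rangle,\qquad\sum_{\sigma\text{ of level }0}c_\sigma\omega_\sigma^l\big(w(s)+w(s')\big)\lesssim\langle w,\pi_l\rangle. \tag{14}$$
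The second bound also holds for $l=0$.

**Upper bound.** Let $\Pi$ be an optimal coupling. For $\sigma$ of level 0, put $M_\sigma=\int|f_\sigma(u)-f_\sigma(v)|\,d\Pi$. Split it as $M_\sigma'+M_\sigma''$, where $M'_\sigma$ comes from the pairs with $\mathrm d(u,v)>r_i/q$.

Since $\sum_{s,s'}f_{(i,s,s')}=r_i^2$, we have $\sum_\sigma M_\sigma'\lesssim W^2$. Lemma 3.2(b) and Cauchy–Schwarz give
$$(M_\sigma'')^2\lesssim c_\sigma\int\mathrm d(u,v)^2e_\sigma(u)\,d\Pi .$$
Therefore
$$H_0\le\sum_\sigma H(M_\sigma;c_\sigma)\lesssim W^2 . \tag{15}$$

Now fix $k\ge1$ and distinct points $u,v$. We claim that, for $\tau$ of level $k$,
$$|f_\tau(u)-f_\tau(v)|\lesssim X_\tau+\sum_{\sigma\text{ of level }0}\omega_\sigma^ke_\tau[\sigma]\,|f_\sigma(u)-f_\sigma(v)|,\qquad\sum_\tau X_\tau\lesssim\mathrm d(u,v)^2 . \tag{16}$$
By Lemma 3.2(a), up to an additive constant,
$$f_\tau=\phi_\tau-\sum_\sigma\omega_\sigma^k(\nabla_\sigma\phi_\tau)f_\sigma .$$
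Only indices with $f_\sigma$ nonzero at $u$ or $v$ matter. For these, $s$ and $s'$ lie within distance $r_i$ of $\{u,v\}$.

Let $T=q^{C}$ with $C$ large, and let $j\ge0$ be least such that $r_j\ge(\mathrm d(u,v)+g(u))/T$. The terms with $i\ge j$ have $g(s)\lesssim r_i$, so by (13) they have the form required in (16). For the rest there are two cases.

*Case 1: $g(u)\le T\,\mathrm d(u,v)$.* We have $D_k(u,v)\lesssim\mathrm d(u,v)^2$, and $D_k(s,s')\lesssim\mathrm d(u,v)^2$ for every relevant index with $i<j$. Since $\sum_\tau e_\tau\le I$, the term $\phi_\tau$ and all terms with $i<j$ can be placed in $X_\tau$.

*Case 2: $g(u)>T\,\mathrm d(u,v)$.* The Lipschitz bound on $g$ and (12) give $\omega_\sigma^k=1$ for all relevant indices with $i\le j$. By telescoping, $\phi_\tau$ minus the terms with $i<j$ equals $O_j^0\phi_\tau$ at both $u$ and $v$.

The weights $O_j^0(u,\cdot)-O_j^0(v,\cdot)$ sum to zero, and their support has $D_k$-diameter $\lesssim r_j^2$. Coupling their positive and negative parts gives
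$$|O_j^0\phi_\tau(u)-O_j^0\phi_\tau(v)|\lesssim\sum_sr_j^2\,|O_j^0(u,s)-O_j^0(v,s)|\,e_\tau(s).$$
Since $r_j^2O_j^0(\cdot,s)=\sum_{s'}f_{(j,s,s')}$, this also has the required form. This proves (16).

Integrate (16) against $\Pi$. By (14), $\sum_\sigma\omega_\sigma^ke_\tau[\sigma]c_\sigma\lesssim c_\tau$. Subadditivity of $H$ and (15) now give
$$H_k\lesssim W^2+\sum_{\sigma,\tau}\omega_\sigma^ke_\tau[\sigma]H(M_\sigma;c_\sigma)\lesssim W^2 .$$

**Lower bound.** Assume $W\ge1$, and put $\mathcal H=\sum_kH_k$.

*A regular dual function.* Linear programming duality gives $\varphi,\psi$ with $\varphi(u)-\psi(v)\le\mathrm d(u,v)^2$ for all $u,v$, and with equality on $\operatorname{supp}\Pi$. Define
$$\chi(w)=\max_u\big(\varphi(u)-4\mathrm d(u,w)^2\big),\qquad\gamma(w)=\min_{(u,v)\in\operatorname{supp}\Pi}\max\{\mathrm d(w,u),\mathrm d(w,v)\}.$$
Then $\varphi\le\chi\le\psi$, so $\langle\chi,\mu-\nu\rangle\ge W^2$. The function $\gamma$ is 1-Lipschitz and at most $\Delta$, and $\langle\gamma^2,\mu^++\nu\rangle\le3W^2$.

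Let $u^*$ attain $\chi(w)$, and let $(u,v)$ attain $\gamma(w)$. Then
$$\varphi(u)-4\gamma(w)^2+4\mathrm d(u^*,w)^2\le\varphi(u^*)\le\varphi(u)+2\mathrm d(u^*,w)^2+2\gamma(w)^2 .$$
So $\mathrm d(u^*,w)^2\le3\gamma(w)^2$. It follows that
$$|\chi(w)-\chi(w')|\le C\,\mathrm d(w,w')\big(\mathrm d(w,w')+\gamma(w)\big). \tag{17}$$

Define the price vector $\Gamma_{j,s}=\mathbf 1_{\gamma(s)\ge5r_j}$. Then $\gamma\le12\max\{1,g_\Gamma\}$, so $\chi$ is $C$-Lipschitz for $D_\Gamma$. Also $\sum\zeta\,\Gamma^2\le C\langle\gamma^2,\mu^+\rangle\le CW^2$.

*Decomposing $\mu-\nu$.* For a vector $y$ of level $k$, let $R_ky$ be the signed measure $\psi\mapsto\sum_\tau y_\tau\nabla_\tau\psi$. For a signed measure $w$ of mass zero and $k\ge1$, let $T_kw=(\langle\phi_\tau,w\rangle)_{\tau\text{ of level }k}$. Write $t^k$ for the vector of the $t_\tau$ of level $k$. Lemma 3.2(a) gives
$$R_kT_kw=w,\qquad R_0t^0=\mu-\nu,\qquad T_kR_0\big((1-\omega^k)t^0\big)=t^k .$$

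Write $t^0=\bar t^0+\hat t^0$, where $\bar t^0_\sigma$ is $t_\sigma$ clipped to $[-c_\sigma,c_\sigma]$. Then $\|\hat t^0\|_1\le H_0$ and $|\hat t^0_\sigma|\lesssim r_i^2\langle e_\sigma,\mu+\nu\rangle$. By (17), $|\nabla_\sigma\chi|\le C(1+\gamma(s)/r_i)$. Apply Cauchy–Schwarz to the terms with $\gamma(s)\ge5r_i$, noting that $\gamma$ is then comparable to $\gamma(s)$ on the support of $e_\sigma$. This gives
$$|\langle\chi,R_0\hat t^0\rangle|\lesssim\mathcal H+W\sqrt{\mathcal H}. \tag{18}$$

For $k\ge1$, put $y_k=R_0((1-\omega^k)\bar t^0)$. By (13), $\|T_ky_k-t^k\|_1\lesssim H_0$. Write $T_ky_k=\bar t^k+\hat t^k$ by clipping at the capacities in the same way. Then $\|\hat t^k\|_1\lesssim\mathcal H$. Define
$$w_k=R_k\hat t^k-R_{k-1}\hat t^{k-1}=R_{k-1}\bar t^{k-1}+R_0\big((\omega^{k-1}-\omega^k)\bar t^0\big)-R_k\bar t^k,$$
where the two terms containing $R_{k-1}$ are omitted when $k=1$.

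The first expression and (13) give $\|T_kw_k\|_1\lesssim\mathcal H$. The second expression, with (13), (14) and $\pi_{k-1}\le16\pi_k$, gives $|(T_kw_k)_\tau|\lesssim c_\tau$. Hence Lemma 3.3(b) gives, for every $\theta\ge1$,
$$|\langle\chi,w_k\rangle|\lesssim\theta\mathcal H+W^2/\theta . \tag{19}$$

Finally,
$$\mu-\nu=R_0\hat t^0+\sum_{k=1}^mw_k+R_m\bar t^m+R_0(\omega^m\bar t^0).$$
The last two measures have total variation $\lesssim|\pi_m|\lesssim8^{-m}\Delta^4$, and $\chi$ has oscillation at most $C\Delta^2$. Since $q^h\le\Delta$, taking the constant $C_1$ in $m=C_1hB$ large makes their contribution to $\langle\chi,\mu-\nu\rangle$ at most $1/4$.

Choose $\theta=q^{Ch}$ so that the terms $W^2/\theta$ from (19) contribute at most $W^2/4$ in total. Together with (18), this yields $W^2\lesssim\mathcal H+W\sqrt{\mathcal H}$, and hence $W^2\lesssim\mathcal H$. ∎

### B.4 Proof of Lemma 3.5

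Let $S_k\psi=\sum_{\sigma\text{ of level }0}(1-\omega_\sigma^k)(\nabla_\sigma\psi)f_\sigma$. This operator annihilates constants, and $S_0=0$. For $\tau$ of level $k$,
$$f_\tau=S_{k'}\phi_\tau+(S_k-S_{k'})\phi_\tau .$$
When $k'\ge1$, expand $\phi_\tau$ in the first term using the frame of level $k'$. This gives $f_\tau=\sum_\sigma A_{\sigma\tau}f_\sigma$.

The bound $\sum_\tau\bar A_{\sigma\tau}\lesssim1$ follows from $\sum_\tau e_\tau\le I$. The bound $|A_{\sigma\tau}|\lesssim\bar A_{\sigma\tau}$ follows from (13), because $\omega_\sigma^k=1$ forces $\omega_\sigma^{k'}=1$.

For the derivatives, put
$$\Phi_k(v)=\sum_{\tau\text{ of level }k}\frac{U_\tau(v)^2+\dot e_\tau(v)^2}{e_\tau(v)} .$$
Lemmas 3.2(c) and 3.3(c) give $\langle\Phi_k,\pi_k\rangle\lesssim\|\dot z\|_2^2$. Cauchy–Schwarz then bounds $\sum\dot c_\tau^2/c_\tau$ at each positive level. At level 0 this sum is $4\|\dot z\|_2^2$.

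If $\sigma=(i,s,s')$ has level $k'\ge1$ and $c_\sigma>0$, the argument for (13) gives $|\dot A_{\sigma\tau}|\lesssim K(U_\tau(s)+U_\tau(s'))$. Hence
$$\sum_{\tau\text{ of level }k}\frac{\dot A_{\sigma\tau}^2+\dot{\bar A}_{\sigma\tau}^2}{\bar A_{\sigma\tau}}\lesssim K^2\big(\Phi_k(s)+\Phi_k(s')\big).$$

Now let $\sigma$ have level 0. On the set of parameters where $\omega_\sigma^k=1$, we have $A_{\sigma\tau}=0$, so its derivative vanishes almost everywhere there. Elsewhere the argument for (13) applies. Using $\omega^k\le\omega^{k'}$, the same sum is
$$\lesssim K^2\omega_\sigma^{k'}\big(\Phi_k(s)+\Phi_k(s')\big)+\Big(\tfrac d{dx}\sqrt{\omega_\sigma^k}\Big)^2+\Big(\tfrac d{dx}\sqrt{\omega_\sigma^{k'}}\Big)^2 .$$

Multiply these bounds by $c_\sigma$ and sum over $\sigma$. By (14), Lemma 3.3(c) and $\pi_{k'}\le16^B\pi_k=K^4\pi_k$, the total is $\lesssim K^6\|\dot z\|_2^2$. Summing over the $m\le q^2$ levels completes the proof. ∎
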